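# A worst-case dimension barrier at $n^{2/5}$ for exhaustive covariance selection with non-random penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

The knock-one-out (KOO) method for selecting non-zero partial correlations was introduced as a cheap substitute for minimizing an information criterion over all graphs. Suppose that the population is normal and its non-zero partial correlations are bounded away from zero, with no condition on sparsity or eigenvalues. Then KOO is consistent even when the dimension $p$ is proportional to the sample size $n$. We ask whether the exhaustive search that it replaces is consistent under the same assumption. As $p\to\infty$ with $p<n$, we prove that some non-random penalty makes it so if and only if $p=o(n^{2/5})$. The penalty may be any function of the graph. More precisely, when the lower bound $\kappa$ on the partial correlations is below an absolute constant, the best penalty needs a worst-case sample size of order $p^{5/2}/\kappa+p^2(\log p)/\kappa^2$. For a constant penalty per edge, we also find the range of successful penalties. Both of its ends have sharp constants when $p^2\log p=o(n)$ and $\kappa\to0$.

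*AMS 2000 Subject Classification*: primary 62H12; secondary 62F12

*Key Words and Phrases*: Covariance selection, Exhaustive search, High-dimensional consistency, Information criteria, KOO method, Non-decomposable graphs.

*Abbreviated title*: Dimension Barrier for Exhaustive Covariance Selection

# 1. Introduction

Let $S$ be the sample covariance matrix of $n+1$ observations from $\mathrm N_p(\mu,\Sigma)$, where $\Sigma$ is positive definite. Write $\omega$ for the set of all pairs of variables. For $e\in\omega$, let $\rho_e$ and $r_e$ be the population and sample partial correlations given the other $p-2$ variables. Covariance selection (Dempster, 1972) seeks the true model
$$J_*=\{e\in\omega:\rho_e\ne0\}.$$
We regard each candidate model $J\subset\omega$ as a graph on $p$ vertices.

The classical proposal is the exhaustive search
$$\widehat J_\pi=\arg\min_{J\subset\omega}\{D(J)+\pi(J)\},\tag{1.1}$$
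where $D(J)$ is the deviance of $J$ and $\pi$ is a penalty. The choice $\pi(J)=d|J|$ gives the general information criterion (GIC), which includes AIC, BIC and the extended BIC. The KOO method, which goes back to Zhao et al. (1986) and Nishii et al. (1988), avoids this search by retaining $e$ whenever $D(\omega\setminus e)>d$.

We work with the following conditions.

C1: $n\to\infty$, $p=p_n\to\infty$ and $p<n$.

C2: There is a constant $\kappa>0$ such that $|\rho_e|\ge\kappa$ for all $e\in J_*$ and all $n$.

Yamada, Sakurai and Fujikoshi [14] proved that KOO with the modified BIC penalty $d=4\{n/(n-p)\}\log n$ is consistent under C2, which is their assumption A3, even if $p/n\to c\in(0,1)$. Their theorem restricts neither $|J_*|$ nor the eigenvalues of $\Sigma$.

The reason given for replacing (1.1) is its computational cost. It is natural to ask whether (1.1) would be consistent under the same assumption if it could be computed. We show that a suitable non-random penalty exists if and only if
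$$p=o(n^{2/5}).$$
In this range GIC with $d=n^{1/5}$ works. Beyond it every penalty fails for some sequence of populations satisfying C2, however the penalty depends on the graph. In the worst case, the shortcut is therefore statistically much stronger than the search that it replaces.

The closest earlier result on exhaustive search is due to Foygel and Drton (2010). They proved consistency of the extended BIC when the true and candidate graphs are decomposable, under a bound on the number of edges and an eigenvalue condition. Giraud (2008) found a logarithmic minimal penalty for a criterion based on nodewise regressions, and Gao et al. (2012) studied BIC along a regularization path. Here the search runs over all graphs, and the necessary condition covers all non-random penalties.

Two earlier ideas enter our lower bounds. Jog and Loh (2015) observed that the Kullback–Leibler separation of two graphical models need not grow with the number of edges in which they differ. The accumulation of small biases over many nuisance parameters goes back to Neyman and Scott (1948); see also Portnoy (1988) for exponential families of growing dimension.

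Section 2 contains the main results. Section 3 applies them to the criteria considered in [14], and Section 4 discusses their scope. All proofs are collected in the Appendix.

# 2. Exhaustive search

## 2.1. Deviance and probability of correct selection

We use the likelihood of $nS\sim\mathrm W_p(n,\Sigma)$. Let $\mathcal K_J$ be the space of symmetric matrices whose off-diagonal entries vanish outside $J$. Then
$$D(J)=n\min_{K\in\mathcal K_J,\;K>0}\{\operatorname{tr}(SK)-\log\det(SK)-p\}.$$
The deviance does not increase when edges are added, and
$$D(\omega)=0,\qquad D(\omega\setminus e)=-n\log(1-r_e^2).\tag{2.1}$$

A *penalty* is any non-random real function of $J$. It may also depend on $n$, $p$ and $\kappa$. Ties in (1.1) are broken arbitrarily. Let $\mathcal P_\kappa$ be the set of positive definite $\Sigma$ with $|\rho_e|\ge\kappa$ for all $e\in J_*$, and put
$$\mathrm{PC}_\kappa(\pi)=\inf_{\Sigma\in\mathcal P_\kappa}\Pr(\widehat J_\pi=J_*).$$
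For GIC we write $\mathrm{PC}_\kappa(d)$.

We call the search *consistent under C2* if $\Pr(\widehat J_\pi=J_*)\to1$ for every sequence of populations satisfying C2. Equivalently, $\mathrm{PC}_\kappa(\pi)\to1$ for every fixed $\kappa>0$. In the two theorems below, $\kappa$ may vary with $n$.

## 2.2. Consistency of GIC

Define
$$\lambda=\frac{27}{512}\frac{p^3}{n},\qquad d_-=4\log p+\lambda,\qquad d_+=-\frac{4n}{p^2}\log(1-\kappa^2).$$

**Theorem 2.1.** *Assume* C1, $p^2\log p=o(n)$ *and* $0<\kappa\le1/8$. *Fix* $\varepsilon\in(0,1)$.

(i) *If* $(1+\varepsilon)d_-\le d\le(1-\varepsilon)d_+$, *then* $\mathrm{PC}_\kappa(d)\to1$.

(ii) *There is a constant* $\kappa(\varepsilon)>0$ *such that, if* $\kappa\le\kappa(\varepsilon)$ *and* $d\le(1-\varepsilon)d_-$, *then* $\mathrm{PC}_\kappa(d)\to0$.

(iii) *If* $d\ge(1+\varepsilon)d_+$ *and* $d\to\infty$, *then* $\mathrm{PC}_\kappa(d)\to0$.

We explain the two ends informally. Deleting $p^2/4$ true edges can cost as little likelihood as deleting one, and this gives $d_+$. The term $4\log p$ accounts for the number of pairs.

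The term $\lambda$ is a squared bias. Maximum likelihood inflates the precision of a variable by a relative amount of roughly its degree divided by $n$. In a non-decomposable graph, one missing edge can force two large groups of variables with different degrees to have the same average precision. Adding that edge releases the bias of both groups at once.

## 2.3. Arbitrary penalties

One might hope to escape this conflict by charging heavily for the exceptional edges and lightly for the others. The next theorem shows that this can improve the sample size by at most a constant factor. Put
$$n_0=\frac{p^{5/2}}{\kappa}+\frac{p^2\log p}{\kappa^2}.$$

**Theorem 2.2.** *There are absolute constants* $c_0>0$ *and* $\kappa_0\in(0,1/8]$ *such that the following hold under* C1 *for* $0<\kappa\le\kappa_0$.

(i) *If* $n\ge2n_0$, *then* $\mathrm{PC}_\kappa(d)\to1$ *for* $d=3d_-/2$.

(ii) *If* $n\le c_0n_0$, *then* $\sup_\pi\mathrm{PC}_\kappa(\pi)\to0$, *where the supremum is over all penalties.*

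**Corollary 2.1.** *Assume* C1.

(i) *Some penalty makes the exhaustive search consistent under* C2 *if and only if* $p=o(n^{2/5})$. *In that case GIC with* $d=n^{1/5}$ *is consistent.*

(ii) *GIC is consistent under* C2 *if* $dp^2/n\to0$ *and* $\liminf d/d_->1$. *It is consistent only if* $dp^2/n\to0$ *and* $\liminf d/d_-\ge1$.

# 3. Comparison with the KOO method

Table 1 treats three penalties considered in [14]. The KOO column lists sufficient conditions reported there. The other columns follow by substitution in Corollary 2.1. The constant for the modified BIC solves $4/3+27a/512=4$.

Table 1: Consistency under C1 and C2.

| $d$ | KOO is consistent if | Search is consistent if | Search is not consistent if |
|---|---|---|---|
| $\log n$ | $\lim\frac{\log p}{\log n}<\frac14$ | $\limsup\frac{\log p}{\log n}<\frac14$ | $\limsup\frac{\log p}{\log n}>\frac14$ |
| $\frac{4n}{n-p}\log n$ | $\frac pn\to c\in(0,1)$ | $\limsup\frac{p^3}{n\log n}<\frac{4096}{81}$ | $\limsup\frac{p^3}{n\log n}>\frac{4096}{81}$ |
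| $\sqrt n$ | $\frac pn\to c\in(0,1)$ | $p=o(n^{1/4})$ | $\limsup p/n^{1/4}>0$ |

The gap persists for weak partial correlations. Each $r_e$ is distributed as an ordinary correlation coefficient with $n-p+2$ degrees of freedom. The usual exponential tail bound and a union bound therefore show that the KOO rule $|r_e|>\kappa/2$ succeeds uniformly on $\mathcal P_\kappa$ once $n-p$ exceeds a constant multiple of $\kappa^{-2}\log p$. The second term of $n_0$ alone is larger than this quantity by a factor of order $p^2$.

# 4. Discussion and conclusions

Under a lower bound on the non-zero partial correlations alone, exhaustive search can be made consistent exactly when $p=o(n^{2/5})$. For $\kappa\le\kappa_0$, a constant penalty per edge attains the best order of sample size among all non-random penalties.

These are asymptotic worst-case results. The populations in our lower bounds have nearly singular precision matrices, as C2 permits, and an eigenvalue condition may change the answer. The constants $c_0$ and $\kappa_0$ are small and have not been optimized. We have not determined the exact lower end of the range of $d$ for a fixed $\kappa$. Data-dependent penalties and exact marginal likelihoods are not covered.

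# A Proofs of Theorems 2.1–2.2 and Corollary 2.1

Sections A.1 and A.2 give an expansion of the deviance and a family of populations. Both assume $p\to\infty$ and $p^2/n\to0$. The stochastic orders hold along every sequence of populations, and hence uniformly.

## A.1. Preliminary results

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and norm $\|\cdot\|$. A *unit* matrix is one of norm 1. Write $\Pi_M$ for the orthogonal projection onto $M\subset\mathbb S$, and $x\circ y=xy'+yx'$.

Let $\Theta=\Sigma^{-1}$, and let $v_1,\dots,v_p$ be the columns of $\Theta^{1/2}$. Put
$$L_J=\Theta^{-1/2}\mathcal K_J\Theta^{-1/2}=\{A\in\mathbb S:v_a'Av_b=0\text{ for all }(a,b)\in\omega\setminus J\},$$
and $L=L_{J_*}$. Then $I\in L$, and $L^\perp$ is spanned by the $v_a\circ v_b$ with $(a,b)\in\omega\setminus J_*$. For $J\supset J_*$, the space $M_J=L_J\cap L^\perp$ has dimension $|J\setminus J_*|$.

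Set
$$Z=\Theta^{1/2}S\Theta^{1/2}-I,\qquad G=\sqrt{n/2}\,Z,\qquad \Lambda(K)=\langle I+Z,K\rangle-\log\det K.$$
Then $D(J)=n(\min_{L_J}\Lambda-\min_{\mathbb S}\Lambda)$, with the minima taken over positive definite matrices.

We may write $Z=n^{-1}\sum_{i=1}^n\xi_i$, where $\xi_i=z_iz_i'-I$ and the $z_i$ are independent $\mathrm N_p(0,I)$. Thus $G$ has mean zero and identity covariance on $\mathbb S$, and $\|Z\|=O_P(p/\sqrt n)=o_P(1)$. It follows that
$$D(J_*)\le n\{\Lambda(I)-\min_{\mathbb S}\Lambda\}=n\{\operatorname{tr}Z-\log\det(I+Z)\}=O_P(p^2).\tag{A.1}$$

For a unit matrix $A$, diagonalization and the chi-square moment generating function give
$$\log\mathrm E\,e^{t\langle G,A\rangle}\le\frac{t^2}{2(1-t\sqrt{2/n})}\qquad(0<t<\sqrt{n/2}).$$
Hence, uniformly in $A$ and in $0<t\le t_n=o(\sqrt n)$,
$$\Pr(\langle G,A\rangle>t)\le\exp\{-(1-o(1))t^2/2\}.\tag{A.2}$$

We also use Proposition 2.1 of Chernozhukov et al. (2017). It applies to a normalized sum of $n$ i.i.d. centered vectors in $\mathbb R^m$ whose coordinates have unit variances and uniformly bounded subexponential norms. Probabilities of rectangles then differ from their Gaussian counterparts by $O(\{\log^7(mn)/n\}^{1/6})$. Consequently, for orthonormal $A_1,\dots,A_m\in\mathbb S$ with $m\to\infty$,
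$$\max_{i\le m}\langle G,A_i\rangle=(1+o_P(1))\sqrt{2\log m}.\tag{A.3}$$

For a subspace $M$ with orthonormal basis $\{A_l\}$, define $B(M)=2\sum_lA_l^2$. This matrix does not depend on the basis, is positive semidefinite, and has trace $2\dim M$. It is additive over orthogonal sums, and $B(\mathbb S)=(p+1)I$. Put
$$\beta=(2n)^{-1/2}\,\Pi_{L^\perp}B(L).$$

**Lemma A1.** *Uniformly in* $J\supsetneq J_*$, *with* $m=|J\setminus J_*|$,
$$\{D(J_*)-D(J)\}^{1/2}=(1+o_P(1))\|\Pi_{M_J}(G-\beta)\|+o_P(\sqrt{m\lambda}).$$

**Proof.** *Step 1: reduction to the score.* Let $\eta=\|Z\|$, which we may assume small. The gradient of $\Lambda$ is $I+Z-K^{-1}$. On the ball $\|K-I\|\le3\eta$, the eigenvalues of its Hessian are $1+O(\eta)$. On the boundary of this ball,
$$\Lambda(K)-\Lambda(I)\ge-3\eta^2+\tfrac92(1-O(\eta))\eta^2>0.$$
By convexity, the minimizer $\widehat K_J$ over $L_J$ lies in the ball for every $J\supset J_*$.

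Let $R\in L^\perp$ be the gradient at $\widehat K_{J_*}$, and put $X=\widehat K_{J_*}-\widehat K_J\in L_J$. The gradient at $\widehat K_J$ is orthogonal to $L_J$. Taylor expansion there gives
$$D(J_*)-D(J)=\tfrac n2(1+O(\eta))\|X\|^2,\qquad \|\Pi_{L_J}R-X\|=O(\eta)\|X\|.$$
Therefore
$$D(J_*)-D(J)=\tfrac n2(1+O(\eta))\|\Pi_{M_J}R\|^2.\tag{A.4}$$

*Step 2: expansion of the score.* Write $\widehat K_{J_*}=I+\Delta$, $Q=\Delta^2(I+\Delta)^{-1}$ and $Y=\Pi_LZ$. Then $R=Z+\Delta-Q$, so
$$\Delta+Y=\Pi_LQ,\qquad R=\Pi_{L^\perp}(Z-Q).$$
The Schatten norm $\|A\|_4=\|A^2\|^{1/2}$ satisfies $\|A\|_4\le\|A\|$ and $\|AB\|\le\|A\|_4\|B\|_4$. Hence
$$\|\Delta+Y\|_4\le\|Q\|\le2\|\Delta\|_4^2\le6\eta\|\Delta\|_4.$$
Since $\Delta^2-Y^2=(\Delta+Y)\Delta-Y(\Delta+Y)$ and $\|Q-\Delta^2\|=O(\eta)\|\Delta^2\|$, we obtain
$$\|Q-Y^2\|=O(\eta)\|Y^2\|.\tag{A.5}$$
Moreover $\mathrm EY^2=B(L)/n$. With $T=Y^2-\mathrm EY^2$, we thus have
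$$\sqrt{n/2}\,R=\Pi_{L^\perp}G-\beta-\sqrt{n/2}\,\Pi_{L^\perp}\{T+(Q-Y^2)\}.\tag{A.6}$$

*Step 3: the remainder.* For a unit matrix $A$, write $\langle A,Y^2\rangle=\langle Z,\mathcal AZ\rangle$, where $\mathcal A$ is the map $X\mapsto(AX+XA)/2$ composed on both sides with $\Pi_L$. The eigenvalues of the uncomposed map are the pairwise averages of those of $A$. The eigenvalues $\mu_l$ of $\mathcal A$ therefore satisfy $\sum\mu_l^2\le p$ and $\sum|\mu_l|\le p^{3/2}$.

In $\langle Z,\mathcal AZ\rangle=n^{-2}\sum_{i,j}\langle\xi_i,\mathcal A\xi_j\rangle$, the part with $i\ne j$ has variance at most $8p/n^2$. The fourth moments of $\xi_i$ in unit directions are bounded, so Minkowski's inequality gives $\mathrm E\langle\xi_i,\mathcal A\xi_i\rangle^2=O(p^3)$. The part with $i=j$ thus has variance $O(p^3/n^3)$. Consequently
$$\mathrm E\langle A,T\rangle^2=O(p/n^2).\tag{A.7}$$
Put $b=p^{3/2}/n$. Summing (A.7) over a basis gives $\|T\|=O_P(b)$. Also $\|\mathrm EY^2\|\le2b$, so $\|Q-Y^2\|=o_P(b)$ by (A.5).

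It remains to show that $\max_J m^{-1/2}\|\Pi_{M_J}T\|=o_P(b)$. Fix an integer $m_0$. The models with $m>m_0$ contribute at most $\|T\|/\sqrt{m_0}$.

For $m\le m_0$, we use hypercontractivity: a polynomial of degree four in Gaussian variables has $L^r$ norm at most $(r-1)^2$ times its $L^2$ norm for $r\ge2$ (Janson, 1997, Theorem 5.10). With $r=2m_0+2$, (A.7) gives
$$\Pr(|\langle A,T\rangle|>\delta b)=O(p^{-2m_0-2})$$
for each $\delta>0$. Apply this to orthonormal bases of the $O(p^{2m_0})$ spaces $M_J$ with $m\le m_0$, and then let $m_0\to\infty$. Since $\sqrt n\,b=O(\sqrt\lambda)$, the lemma follows from (A.4) and (A.6). □

**Lemma A2.** $\|\beta\|^2\le(1+o(1))\lambda$.

**Proof.** Let $b_1,\dots,b_p$ be the eigenvalues of $B(L)$, with mean $\bar b$. Since $I\in L$,
$$2n\|\beta\|^2\le\sum_i(b_i-\bar b)^2.$$
Use coordinates in which $B(L)$ is diagonal, and let $\{A_l\}$ be an orthonormal basis of $L$. Then $b_i=\sum_ja_{ij}$ with $a_{ij}=2\sum_l(A_l)_{ij}^2$. By Bessel's inequality, $0\le a_{ij}\le1$ for $i\ne j$, and $a_{ii}\le2$.

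Dropping the $a_{ii}$ changes $\sum(b_i-\bar b)^2$ by $O(p^2)$. This sum is convex in the symmetric array $(a_{ij})$, so it is then largest when the $b_i$ are the degrees of a graph.

Ahlswede and Katona (1978) proved that, for given numbers of vertices and edges, the sum of squared degrees is maximized by a quasi-complete graph or by the complement of one. A quasi-complete graph consists of a clique, one vertex joined to part of it, and isolated vertices. Complementation does not change the centered sum. For a clique of size $xp$, this sum is $x^3(1-x)p^3+O(p^2)$, and $x^3(1-x)\le27/256$. □

## A.2. Nearly singular populations

A *configuration* is a list of non-zero vectors $w_1,\dots,w_p$, with Gram matrix $\Theta_0$ and span $H$. We associate with it the precision matrix $\Theta=\Theta_0+\tau I$, where $\tau>0$. Its true model consists of the non-orthogonal pairs, and we call the other pairs *non-edges*. If all non-zero cosines between the vectors exceed $\kappa$ in absolute value, then $\Sigma\in\mathcal P_\kappa$ for small $\tau$. For each $n$, we choose $\tau$ last and as small as required.

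After an isometry, $w_a$ is the $a$th column of $\Theta_0^{1/2}$, so $v_a\to w_a$ as $\tau\to0$. We say that a matrix $A$ *vanishes at* $(a,b)$ if $w_a'Aw_b=0$. Put
$$N=\operatorname{span}\{w_a\circ w_b:(a,b)\text{ is a non-edge}\}.$$
Two observations will be used repeatedly.

- If two sets of the vectors are mutually orthogonal, then $x\circ y\in N$ for all $x$ and $y$ in their respective spans.
- If $w_a$ is an eigenvector of $A\in\mathbb S$, then $A$ vanishes at every non-edge containing $a$.

For $C\in\mathbb S$ with range in $H$, put $C_\tau=\Theta^{-1/2}\Theta_0^{1/2}C\,\Theta_0^{1/2}\Theta^{-1/2}$. Then
$$v_a'C_\tau v_b=w_a'Cw_b,\qquad C_\tau\to C\quad(\tau\to0).\tag{A.8}$$

**Lemma A3.** *Suppose that, for each* $e$ *in a set of non-edges, there are a unit matrix* $A_e\in N$ *and a matrix* $C_e\in\mathbb S$ *with range in* $H$ *and* $\|C_e\|\le\zeta$, *such that* $A_e+C_e$ *vanishes at all non-edges except* $e$. *Then, for small* $\tau$ *and uniformly in these* $e$,
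$$\{D(J_*)-D(J_*\cup e)\}^{1/2}\ge|\langle G-\beta,A_e\rangle|-(2\zeta+o_P(1))\sqrt{d_-}.$$

**Proof.** Since $A_e\in N$ and $v_a\to w_a$, we have $\Pi_LA_e\to0$ as $\tau\to0$. By (A.8), $(A_e+C_e)_\tau$ belongs to $L_{J_*\cup e}$ and tends to $A_e+C_e$. Hence $A_e$ is within $\zeta+1/p$ of its projection $\widetilde A_e$ onto the line $M_{J_*\cup e}$ when $\tau$ is small.

By (A.2) and Lemma A2, any collection of at most $p^2$ non-random unit matrices satisfies
$$\max_A|\langle G-\beta,A\rangle|\le3\sqrt{\log p}+\|\beta\|\le2\sqrt{d_-}$$
with probability tending to one. Apply this to the directions of the matrices $A_e-\widetilde A_e$ and of the lines $M_{J_*\cup e}$. Since $\|\widetilde A_e\|\le1$, Lemma A1 gives the result. □

**Lemma A4.** *Let* $C\in\mathbb S$ *have range in* $H$, *rank two and eigenvalues* $\pm t$, *where* $0<t\le1/2$. *If* $I+C$ *vanishes at all pairs outside* $J$, *then for small* $\tau$,
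$$D(J)\le-n\log(1-t^2)+O_P(t\sqrt n+p^2).$$

**Proof.** By (A.8), $I+C_\tau\in L_J$. We have
$$\Lambda(I+C_\tau)-\Lambda(I)=\langle Z,C_\tau\rangle+\operatorname{tr}C_\tau-\log\det(I+C_\tau).$$
The first term is $O_P(t/\sqrt n)$, and the rest tends to $-\log(1-t^2)$ as $\tau\to0$. Now use (A.1). □

**The core.** Our main configurations share the following part. Fix an integer $k\ge2$, put
$$q=\Big\lfloor \frac{p}{4k(k+1)}\Big\rfloor,\qquad u=\Big\lfloor \frac p{4k}\Big\rfloor,$$
and take orthonormal vectors $f_0,\dots,f_k$. Cluster $0$ has $3kq$ groups, and each of the clusters $1,\dots,k$ has $q$ groups. A group in cluster $c$ consists of $k$ orthonormal vectors with sum $\sqrt k f_c$. The orthogonal complement of $f_c$ in their span is taken orthogonal to $f_0,\dots,f_k$ and to all other groups.

Thus different clusters are orthogonal, while vectors from different groups of one cluster have inner product $1/k$. The *core* consists of the clusters and the vectors $f_1\pm f_c$, $2\le c\le k$.

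The number $s$ of vertices outside the clusters satisfies $s/p\to1/(k+1)$. This leaves room for $2u+O(1)$ further vectors, which are specified later. All unused vertices receive new orthonormal vectors and are isolated.

Let cluster $c$ contain $p_c$ vectors, and let their span have dimension $\nu_c$ and projection matrix $P_c$. Define
$$\gamma=\Big(\frac1{\nu_0}+\frac1{k\nu_1}\Big)^{-1/2},\quad\alpha_0=\frac\gamma{\nu_0},\quad\alpha_1=-\frac\gamma{k\nu_1},\quad F=\alpha_0P_0+\alpha_1\sum_{c=1}^kP_c.$$
Then $\|F\|=1$, $\operatorname{tr}F=0$ and $\alpha_0-\alpha_1=1/\gamma$. Every core vector is an eigenvector of $F$. Since $\nu_0=3kq(k-1)+1$ and $\nu_1=q(k-1)+1$,
$$\frac{\gamma^2}p\to\frac{3(k-1)}{16(k+1)},\qquad\frac{p_0-p_1}p\to\frac{3k-1}{4(k+1)}.\tag{A.9}$$

**Lemma A5.** *Suppose that a configuration contains the core and that* $f_0f_0'-f_1f_1'\in N$. *Then* $F\in N$, *and for large* $p$ *and small* $\tau$,
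$$\langle\beta,F\rangle\ge(1-c_1/k)\sqrt\lambda,$$
*where* $c_1$ *is an absolute constant.*

**Proof.** Summing $w_a\circ w_b$ over the pairs within the groups of cluster $c$ gives $\nu_cf_cf_c'-P_c\in N$. The non-edge between $f_1+f_c$ and $f_1-f_c$ gives $f_1f_1'-f_cf_c'\in N$. Hence $F-\gamma(f_0f_0'-f_1f_1')\in N$, and so $F\in N$.

Let $P_c^\tau$ project onto the span of the $v_a$ in cluster $c$. These spans are mutually orthogonal and have dimensions $p_c$. Moreover $P_c^\tau P_c\to P_c$ as $\tau\to0$.

The non-edges between different clusters span a subspace $M$ of $L^\perp$. Since $(x\circ y)^2=xx'+yy'$ for orthonormal $x$ and $y$,
$$B(M)=\sum_c(p-s-p_c)P_c^\tau.$$
Using $\operatorname{tr}F=0$, we find that $\langle B(M),F\rangle\to-\gamma(p_0-p_1)$.

There are at most $kp/2+sp$ other non-edges. Hence $B(L^\perp)-B(M)$ is positive semidefinite with trace at most $(k+2s)p$. The eigenvalues of $F$ are at most $1/\gamma$ in absolute value, and $B(L)=(p+1)I-B(L^\perp)$. By (A.9), for large $p$,
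$$\liminf_{\tau\to0}\langle B(L),F\rangle\ge\gamma(p_0-p_1)-\frac{(k+2s)p}\gamma\ge\{1-O(1/k)\}\Big(\frac{27p^3}{256}\Big)^{1/2}.$$
Finally, $\Pi_{L^\perp}F\to F$ because $F\in N$. Dividing by $\sqrt{2n}$ completes the proof. □

## A.3. Proof of Theorem 2.1

For part (i), it suffices to show that the following events have probability tending to one along every sequence in $\mathcal P_\kappa$.

[F1]: $J_*$ has a smaller GIC than every $J\not\supset J_*$.

[F2]: $J_*$ has a smaller GIC than every $J\supsetneq J_*$.

### A.3.1. Proof of [F2]

Let $\beta_1$ be the unit matrix in the direction of $\beta$, chosen arbitrarily if $\beta=0$. Let $\widetilde M_J$ be the projection of $M_J$ onto $\beta_1^\perp$. Since $M_J\subset\widetilde M_J\oplus\mathbb R\beta_1$,
$$\|\Pi_{M_J}(G-\beta)\|^2\le\|\Pi_{\widetilde M_J}G\|^2+(\langle G,\beta_1\rangle-\|\beta\|)^2.$$
By Lemma A2, the last term is at most $\lambda+o_P(d_-)$.

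Fix $\delta\in(0,1)$ and put $m=|J\setminus J_*|$. The unit sphere of $\widetilde M_J$ has a $\delta$-net of at most $(3/\delta)^m$ points. The maximum of $\langle G,A\rangle$ over this net is at least $(1-\delta)\|\Pi_{\widetilde M_J}G\|$.

Apply (A.2) with $t^2=4(1+\delta)m\log p$, which is $o(n)$ uniformly in $m\le p^2$. The probability that $\langle G,A\rangle>t$ for some point of some net is at most
$$\sum_{m\ge1}p^{2m}(3/\delta)^mp^{-2m(1+\delta)(1-o(1))}\to0.$$
Since $\delta$ is arbitrary, Lemma A1 gives $D(J_*)-D(J)\le(1+o_P(1))md_-$ uniformly in $J$. This proves [F2].

### A.3.2. Proof of [F1]

Since $d_+\ge d_-\to\infty$, we have $p/\sqrt n=o(\kappa)$. The identity $(S^{-1})_{ab}=v_a'(I+Z)^{-1}v_b$ gives $\max_e|r_e-\rho_e|=O_P(p/\sqrt n)=o_P(\kappa)$.

Choose a constant $\delta>0$ so small that $\kappa_1=(1-\delta)\kappa$ satisfies
$$\ell:=-n\log(1-\kappa_1^2)\ge(1-\varepsilon/2)d_+p^2/4.$$
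With probability tending to one, $|r_e|\ge\kappa_1$ for all $e\in J_*$. We work on this event and let $J\not\supset J_*$.

Suppose first that $J_*\setminus J$ contains no triangle. By Mantel's theorem it has at most $p^2/4$ edges. By (2.1), $D(J)\ge\ell$.

Suppose next that it contains a triangle, say on $\{1,2,3\}$. We claim that $D(J)\ge2\ell$. If a side of the triangle has $r_e^2\ge2\kappa_1^2$, this follows from (2.1). Otherwise, let $\Gamma$ be the sample correlation matrix of these three variables given the remaining $p-3$. The model that omits only the triangle has deviance
$$-n\log\det\Gamma=-n\log\{(1-\Gamma_{12}^2)(1-\Gamma_{13}^2)(1-r_{23}^2)\}.$$
Here
$$|\Gamma_{12}|=\frac{|r_{12}+r_{13}r_{23}|}{\{(1-r_{13}^2)(1-r_{23}^2)\}^{1/2}}\ge\kappa_1-2\kappa_1^2\ge\frac34\kappa_1,$$
and likewise for $\Gamma_{13}$. As $(1-9\kappa_1^2/16)^2\le1-\kappa_1^2$, the claim follows.

Since $|J_*\setminus J|\le p^2/2$, both cases give
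$$D(J)-d|J_*\setminus J|\ge\ell-dp^2/4\ge\varepsilon d_+p^2/8.$$
By (A.1), this exceeds $D(J_*)$ with probability tending to one. This proves [F1], and hence part (i).

### A.3.3. Proof of (ii)

We construct $u^2$ non-edges that share the same bias but have orthogonal noise components. Choose $k>c_1$ with $k\ge2$ and $(1-c_1/k)^2>1-\varepsilon$. Define $\theta\in(0,\pi/2)$ by $\cos^2\theta=\lambda/d_-$. Take $\sigma\in(0,1/u]$ so small that $t=\gamma\sigma^2\tan\theta/\sqrt2\le1$.

Let $h,x,y,z,x_1,\dots,x_u,y_1,\dots,y_u$ be orthonormal and orthogonal to the core. Put
$$\phi=f_0+2h+f_1+2f_2,\qquad\psi=(2+t)f_0-h-(2+t)f_1+f_2,\qquad z_\pm=x+y\pm\sqrt2\,z.$$
Then $\phi'\psi=0$ and $z_+'z_-=0$. Add to the core the vectors
$$h,\quad f_0\pm h,\quad x,\quad x+x_i,\quad y,\quad y+y_j,\quad z_\pm\qquad(1\le i,j\le u),$$
$$w_a=z_++\phi+\sigma\sum_ix_i,\qquad w_b=z_-+\psi+\sigma\sum_jy_j.$$
All norms are at most 5, and all non-zero inner products are at least $1/k$ in absolute value. We may therefore take $\kappa(\varepsilon)=1/(26k)$.

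*The hypothesis of Lemma A5.* The sets $\{z_+,w_a\}$ and $\{z_-,w_b\}$ are mutually orthogonal, so $(w_a-z_+)\circ(w_b-z_-)\in N$. The following three sets are also mutually orthogonal: the core together with $h$; the vectors $x,x+x_i$; and the vectors $y,y+y_j$. It follows that $\phi\circ\psi\in N$, and that $N$ contains the orthonormal matrices $X_{ij}=x_i\circ y_j/\sqrt2$.

The products of distinct vectors among $f_0,h,f_1,f_2$ lie in $N$, as do $f_0f_0'-hh'$ and $f_1f_1'-f_2f_2'$. Expanding $\phi\circ\psi$ gives $2t(f_0f_0'-f_1f_1')\in N$. Since $t>0$, Lemma A5 applies.

*The hypothesis of Lemma A3.* Let $e_{ij}$ be the non-edge between $x+x_i$ and $y+y_j$. Put
$$A_{ij}=F\cos\theta-X_{ij}\sin\theta\in N,\qquad C=\alpha_0\cos\theta\,hh'.$$
Every vector except $w_a$ and $w_b$ is an eigenvector of $F+\alpha_0hh'$. This matrix therefore vanishes at all non-edges except $(a,b)$, where its value is $t/\gamma$.

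The matrix $X_{ij}$ vanishes at all non-edges except $e_{ij}$ and $(a,b)$, because $w_a'(y+y_j)\ne0$ and $w_b'(x+x_i)\ne0$. Its value at $(a,b)$ is $\sigma^2/\sqrt2$. By the choice of $t$, $A_{ij}+C$ vanishes at all non-edges except $e_{ij}$. Thus Lemma A3 applies with $\zeta=\alpha_0\to0$.

*Conclusion.* By Bessel's inequality, at least half of the pairs $(i,j)$ satisfy $|\langle\beta,X_{ij}\rangle|\le\sqrt2\|\beta\|/u$. Apply (A.3) to these pairs. Using Lemma A5 and $\langle G,F\rangle=O_P(1)$, we get
$$\begin{aligned}\max_{i,j}\langle\beta-G,A_{ij}\rangle&\ge(1-c_1/k)\sqrt\lambda\cos\theta+\sqrt{4\log p}\,\sin\theta-o_P(\sqrt{d_-})\\&\ge(1-c_1/k-o_P(1))\sqrt{d_-}.\end{aligned}$$
By Lemma A3, with probability tending to one some $e_{ij}$ lowers the deviance by more than $(1-\varepsilon)d_-\ge d$. This proves (ii).

### A.3.4. Proof of (iii)

Let $t=(1+1/p)\kappa$, and let $x,y$ be orthonormal. Take $\lfloor p/2\rfloor$ copies of one and $\lceil p/2\rceil$ copies of the other of the unit vectors
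$$\sqrt{(1+t)/2}\;x\pm\sqrt{(1-t)/2}\;y.$$
Their inner product is $t$, so $J_*=\omega$ and $\Sigma\in\mathcal P_\kappa$ for small $\tau$.

Let $J$ omit the $\lfloor p^2/4\rfloor$ edges between the two halves. Lemma A4 with $C=t(yy'-xx')$ gives
$$D(J)\le(1+o(1))d_+p^2/4+o_P(dp^2),$$
where we used $n\kappa^2\le dp^2$ and $d\to\infty$. This is smaller than $d\lfloor p^2/4\rfloor$ with probability tending to one, and then $J$ is preferred to $J_*$. □

## A.4. Proof of Theorem 2.2

If $n\ge2n_0$, then $p^2\log p=o(n)$. Since $d_+\ge4n\kappa^2/p^2$, we also have $4\log p\le d_+/2$ and $\lambda\le d_+/300$. Part (i) follows from Theorem 2.1(i).

For part (ii), we may assume $p\le n^{4/9}$. Otherwise we use only $\tilde p=\lfloor n^{4/9}\rfloor$ variables, and leave the others isolated in all populations and competing models. Differences of deviances are then those of the $\tilde p$-dimensional problem. The hypothesis holds for $\tilde p$ because $\tilde p^{5/2}/n\to\infty$.

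We construct a chain of models along which any successful penalty must rise steeply. We then show that the total rise is too large.

### A.4.1. Staircase models

Add to the core two sets $U$ and $V$ of $u$ vertices each. Given partitions $U=U_1\cup\{i\}\cup U_2$ and $V=V_1\cup V_2$ with $V_2\ne\emptyset$, fix $j\in V_2$. Put $g_\pm=f_0\pm f_1$. Using new orthonormal vectors $y$ and $z_l$, assign vectors as follows.

| Vertices | $U_1$ | $i$ | $U_2$ | $V_1$ | $j$ | $l\in V_2\setminus j$ |
|---|---|---|---|---|---|---|
| Vector | $2f_0+f_1$ | $g_+$ | $g_++y$ | $2f_0+f_1-3y$ | $g_-$ | $g_-+z_l$ |

The non-edges inside $U\cup V$ are exactly $\{i\}\times V_2$ and $U_2\times V$. Every vertex of $U\cup V$ is adjacent to all of the core except the clusters $2,\dots,k$. We call the resulting graphs *staircase models*. They differ from each other only in $U\times V$.

All norms are less than 4, and all non-zero inner products are at least $1/k$ in absolute value. These populations therefore belong to $\mathcal P_{\kappa_0}$ with $\kappa_0=1/(16k)$.

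**Lemma A6.** *Let* $k$ *be a sufficiently large absolute constant. There is a sequence* $\varepsilon_n\to0$ *such that, for every staircase model* $J$ *with* $U_2\ne\emptyset$ *and* $|V_2|\ge u/2$, *the above population with small* $\tau$ *satisfies*
$$\Pr\Big(\max_{l\in V_2}\{D(J)-D(J\cup(i,l))\}>d_-/25\Big)\ge1-\varepsilon_n.$$

**Proof.** Denote the maximum by $W$. We bound it from below in two ways.

First consider the non-edge $(i,j)$. Since $g_+\circ g_-=2(f_0f_0'-f_1f_1')$, Lemma A5 applies. Put $z=\sum_{l\in V_2\setminus j}z_l$ and
$$C=\gamma^{-1}(y\circ z-f_0\circ y-f_0\circ z)+\alpha_0yy'.$$
By (A.9), $\|C\|^2\le(4u+3)/\gamma^2\le18/k$ for large $p$.

We check that $F+C$ vanishes at every non-edge except $(i,j)$. Consider a non-edge with an end outside $U\cup V$. That end is an eigenvector of $F$. Also, either both ends are orthogonal to $y$ and $z$, or one end is orthogonal to $f_0$, $y$ and $z$. So both $F$ and $C$ vanish there. The remaining non-edges are covered by the identities
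$$(F+C)(g_++y)=\alpha_1(g_++y),\qquad g_+'(F+C)(g_-+z_l)=\gamma^{-1}-\gamma^{-1}=0.$$
Lemmas A3 and A5 now give
$$\sqrt W\ge\sqrt\lambda-\{c_1/k+2\sqrt{18/k}+o_P(1)\}\sqrt{d_-}.\tag{A.10}$$

Next consider $(i,l)$ with $l\in V_2\setminus j$. Let $A_l$ be $(g_+-2y)\circ z_l$ divided by its norm. These matrices are orthonormal. They lie in $N$ because $\{i\}\cup U_2$ and $V_2$ are mutually orthogonal.

Only vertex $l$ has a component along $z_l$. Among its non-neighbors, only $i$ is not orthogonal to $g_+-2y$. Hence $A_l$ vanishes at all non-edges except $(i,l)$. Lemma A3 with $\zeta=0$, together with (A.3) and Lemma A2, gives
$$\sqrt W\ge\sqrt{2\log p}-\sqrt\lambda-o_P(\sqrt{d_-}).\tag{A.11}$$

Average (A.10) and (A.11) with weights $2/3$ and $1/3$. The main term is
$$\tfrac13\big(\sqrt\lambda+\sqrt{2\log p}\big)\ge\sqrt{d_-/18}.$$
For large $k$, it follows that $\Pr(W>d_-/25)\to1$. This holds along every sequence of such models, and so uniformly. □

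### A.4.2. The penalty along a chain

Fix $k$ as in Lemma A6, and let $\kappa\le\kappa_0$. If $\mathrm{PC}_\kappa(\pi)\le\varepsilon_n$, there is nothing to prove. Otherwise $\pi$ has the following two properties.

(a) For every staircase model $J$ and every $l\in V_2$, we have $\pi(J\cup(i,l))\ge\pi(J)$. If not, $J$ would never be selected, although it is the true model of a population in $\mathcal P_\kappa$.

(b) If also $U_2\ne\emptyset$ and $|V_2|\ge u/2$, then $\pi(J\cup(i,l))-\pi(J)>d_-/25$ for some $l\in V_2$. If not, Lemma A6 would give $\mathrm{PC}_\kappa(\pi)\le\varepsilon_n$.

Start from the staircase model $J^0$ with no edge in $U\times V$. Add these edges one at a time, finishing each vertex of $U$ before starting the next, and choose the edge by (b) whenever (b) applies. The chain ends at $J^1=J^0\cup(U\times V)$, and all its earlier members are staircase models. Property (b) applies in at least $(u-1)u/2$ steps. Hence, for large $p$,
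$$\pi(J^1)-\pi(J^0)\ge\frac{u(u-1)}{50}d_-\ge\frac{p^2d_-}{900k^2}.\tag{A.12}$$

### A.4.3. Failure at the end of the chain

Take new orthonormal vectors $y$ and $z$. Assign $g_++y$ to every vertex of $U$, and $g_-+z+4\kappa y$ to every vertex of $V$. The cosine between these two vectors is $4\kappa/\sqrt{3(3+16\kappa^2)}>\kappa$. For small $\tau$, this population belongs to $\mathcal P_\kappa$ and has true model $J^1$.

Lemma A4 with $C=-4\kappa\,y\circ z$ gives
$$D(J^0)-D(J^1)\le D(J^0)\le17n\kappa^2+O_P(\kappa\sqrt n+p^2).$$

Let $c_0=1/(20000k^2)$. If $n\le c_0n_0$, then $n\le2c_0p^{5/2}/\kappa$ or $n\le2c_0p^2(\log p)/\kappa^2$. Thus
$$n\kappa^2\le\max\{4c_0^2p^5/n,\;2c_0p^2\log p\}\le c_0p^2d_-.$$
It follows that $D(J^0)-D(J^1)<p^2d_-/(900k^2)$ on an event whose probability tends to one. This event does not depend on $\pi$. On it, (A.12) shows that $J^0$ is preferred to the true model $J^1$. Hence $\sup_\pi\mathrm{PC}_\kappa(\pi)\to0$. □

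## A.5. Proof of Corollary 2.1

Both theorems hold along subsequences, with the same proofs. Also, $\mathcal P_\kappa$ decreases as $\kappa$ increases, so it suffices to consider small $\kappa$.

Suppose that $dp^2/n\to0$ and $\liminf d/d_->1$. Then $p^2\log p=o(n)$, and Theorem 2.1(i) applies for every fixed $\kappa\le1/8$. If $p=o(n^{2/5})$, both conditions hold for $d=n^{1/5}$. This proves sufficiency in both parts.

If $p^{5/2}\ge an$ along a subsequence for some $a>0$, Theorem 2.2(ii) with $\kappa=\min(\kappa_0,c_0a)$ excludes every penalty. This completes part (i).

Finally, suppose that GIC is consistent. By part (i), $p^2\log p=o(n)$. Theorem 2.1(ii) then gives $\liminf d/d_-\ge1$, and in particular $d\to\infty$. Theorem 2.1(iii) gives $\limsup dp^2/n\le-4\log(1-\kappa^2)$ for every $\kappa\in(0,1/8]$. Hence $dp^2/n\to0$. □
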